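\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}

\def\zb{\boldsymbol{z}}\def\cb{\boldsymbol{c}}\def\thetab{\boldsymbol{\theta}}
\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\cL{\mathcal{L}}\def\cH{\mathcal{H}}\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}\def\cC{\mathcal{C}}
\def\<{\langle}\def\>{\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\begin{document}

\title[Universality of the Error of Trained Neural Networks]
{Universality of the Error of Trained Neural Networks:\\
A Central Limit Theorem at Scale $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural network with $n$ randomly drawn units deviates from its mean-field
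limit by $O(n^{-1/2})$. Rotskoff and Vanden-Eijnden predicted by formal
asymptotics that training removes these fluctuations, and that noisy gradient
descent at temperature $1/(\beta n)$ leaves an error of order $n^{-1}$, equal to
a deterministic bias plus spatial white noise. We prove this law for
regularizing distributions with exponential tails. It holds at all times beyond
a polynomial in $n$, in any dimension, for every target in the Barron class, and
without any hypothesis on the convergence or mixing of the dynamics. For smooth
units the temperature can be held constant. With polynomial cooling, the result
extends to much lower temperatures and to ReLU networks with ordinary weight
decay. We identify the bias and the limiting distribution of the parameters,
which need not represent the target. We also show that the size of the error in
norm is not universal. For regular targets it is $n^{-1+o(1)}$ with smooth
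units, in which case the fluctuations form an Ornstein--Uhlenbeck process, but
it is $n^{-1+d/(2d+6)}$, up to logarithms, with ReLU units in dimension $d$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Neural networks now serve as general-purpose approximation schemes, in
scientific computing as much as in machine learning. For a classical scheme,
such as a quadrature rule or Monte Carlo sampling, we know the leading term of
the error and how it is distributed. For a neural network this is much harder to
find, because the parameters are produced by a long run of a gradient method on
a non-convex loss.

The mean-field approach \cite{RV,MMN,CB} treats the $n$ units of a shallow
network as interacting particles. On bounded time intervals it yields a Law of
Large Numbers (LLN) and a Central Limit Theorem (CLT) at the Monte Carlo scale
$n^{-1/2}$ \cite{RV,SS,DGMN}. Chen, Rotskoff, Bruna and Vanden-Eijnden
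\cite{CRBV} let $n\to\infty$ and then $t\to\infty$, and gave conditions under
which these fluctuations vanish. This does not tell us what replaces them.
Bounds at finite width and long times have been obtained under hypotheses on the
mean-field flow \cite{GWB,GB}; they do not go below the Monte Carlo scale, a
problem raised in \cite{GWB}. When noise is added, logarithmic Sobolev
inequalities give convergence and propagation of chaos uniformly in time
\cite{Ch,NWS,CRW}, but with constants that are exponential in the inverse
temperature. Tsipory et al.\ \cite{Ts} avoid such inequalities and bound the
training loss on a finite data set, for the standard and neural tangent kernel
parameterizations.

A precise answer was proposed by Rotskoff and Vanden-Eijnden \cite{RV}. Their
central claim is that the error after training is of order $n^{-1}$, whatever
the unit and the dimension. For training at temperature $1/(\beta n)$ they use a
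formal expansion of Dean's equation to predict its law
\cite[Propositions A.3 and A.5]{RV}. The particles should settle on the
distribution of least relative entropy that represents the target, and $n$ times
the error should become a deterministic bias plus a white noise. To our
knowledge this prediction has remained unproved. It concerns a term smaller than
the one described by the usual CLT, at times where Gr\"onwall estimates fail and
at temperatures where the known mixing bounds are exponential in $n$.

In this paper we prove the predicted law by working directly with the $n$
particles. The argument has two parts:
\begin{enumerate}
\item We show that after a polynomial time the network is in \emph{local}
equilibrium. The outer weights follow their conditional Gibbs distribution, and
the features satisfy a balance equation, as if the units were continually
removed and put back at random. We do not need global equilibrium.
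\item We show that this balance equation determines the limit. It forces the
features to fill the feature space, which makes the error Gaussian and white. It
also implies a variational inequality that identifies the bias.
\end{enumerate}
Several ideas are borrowed. Deducing local equilibrium from small entropy
production goes back to hydrodynamic limits \cite{GPV}, and was used to analyze
slowly mixing algorithms in \cite{LMRRW}. The persistence of density bounds
along Langevin training is exploited in \cite{Ts}. The balance equation is an
approximate Georgii--Nguyen--Zessin identity \cite{NZ}. That a redundant unit
can be switched off and moved freely is known from landscape analysis \cite{VBB},
and such moves are imposed by hand in birth-death dynamics \cite{RJBV}. We also
use leverage scores as in \cite{Ba} and local polynomial interpolation of the
units as in \cite{SX}. The CLT itself is an out-of-equilibrium analogue of those
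for log-gases \cite{Jo,LS}, and as there we compute a Laplace transform by a
change of variables.

\subsection{Problem set-up}

Let $H=L^2(\Omega,\nu)$, where $\nu$ is the data distribution, with inner
product $\<\cdot,\cdot\>$ and norm $\|\cdot\|$. We consider the network and the
loss
\[
 f^{(n)}=\frac1n\sum_{i=1}^n c_i\varphi_{z_i},\qquad
 \cL=\tfrac12\|f-f^{(n)}\|^2,\qquad \theta_i=(c_i,z_i)\in\RR\times\hat D .
\]
We call $c_i$ the outer weights and $z_i$ the features.

\begin{assumption}[Unit]\label{as:unit}
The feature space $\hat D$ is a closed, connected, smooth Riemannian manifold of
dimension $d$, with normalized volume $dz$. The map $z\mapsto\varphi_z\in H$ is
of class $C^s$ for some $s>1$: it has $k=\lceil s\rceil-1$ derivatives, and the
last is H\"older continuous with exponent $s-k$.
\end{assumption}

\begin{itemize}
\item \textbf{Sigmoid and Gaussian units}, with bounded data and features on a
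sphere, satisfy this assumption for every $s$.
\item \textbf{ReLU units}, $\varphi_z(x)=\max(z\cdot(x,1),0)$ with $z$ on the
unit sphere of $\RR^{d+1}$ and $\nu$ uniform on the unit ball of $\RR^d$,
satisfy it with $s=3/2$. Indeed, the set where $z\cdot(x,1)$ and $z'\cdot(x,1)$
have different signs has measure $O(|z-z'|)$.
\end{itemize}

\begin{assumption}[Regularization]\label{as:reg}
The regularizing distribution is $\mu_0=\rho(c)\,dc\,dz$, where $\rho=e^{-U}$ is
an even probability density, $U\in C^2$, $0\le U''\le1$, and for some $b>0$
\[
 |c|-b\log(2+|c|)\le U(c)\le|c|+b .
\]
\end{assumption}
\noindent
An example is $U(c)=\sqrt{1+c^2}$ plus a constant. We denote by $\cF_1$ the
Barron class of functions $\int\varphi_z\,\gamma(dz)$ with $\gamma$ a finite
signed measure, and by $\|f\|_{\cF_1}$ the least total variation of such a
$\gamma$.

\begin{assumption}[Target and initial condition]\label{as:target}
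The target $f$ belongs to $\cF_1$. The $\theta_i(0)$ are drawn independently
from a fixed distribution that has a bounded density with respect to $\mu_0$.
\end{assumption}
\noindent
No condition is placed on the support of this distribution. The network is
trained by
\begin{equation}\label{eq:sde}
 d\theta_i=-n\nabla_{\theta_i}\cL\,dt-\epsilon(t)\nabla_{\theta_i}U(c_i)\,dt
 +\sqrt{2\epsilon(t)}\,dW_i ,
\end{equation}
where the $W_i$ are independent Brownian motions on $\RR\times\hat D$. We write
$L=\log n$ throughout. The final temperature is
\begin{equation}\label{eq:temp}
 \epsilon=\frac1{\beta n},\qquad \beta=\beta_n\to\beta_\infty\in(0,\infty],
 \qquad \beta\le n^{2s/d}L^{-\alpha}.
\end{equation}

\begin{assumption}[Protocol]\label{as:protocol}
One of the following holds.
\begin{itemize}
\item[(a)] With $J=\lceil\log_2(1/\epsilon)\rceil$, we have
$\epsilon(t)=2^{J-j}\epsilon$ on $[jn^p,(j+1)n^p)$ for $0\le j<J$, and
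$\epsilon(t)=\epsilon$ afterwards.
\item[(b)] $\beta$ is fixed, $s>2d$, and $\epsilon(t)=\epsilon$ for all $t$.
\end{itemize}
The network is observed at any deterministic time $t_n\ge n^{p+1}$. The
exponents $\alpha$ and $p$ are large enough in terms of $d$, $s$ and $b$.
\end{assumption}
\noindent
In case (b), \eqref{eq:sde} is the dynamics of \cite[Appendix A]{RV}. The four
assumptions are in force in the whole paper, and our question is:
\begin{quote}
\emph{What is the law of the error $f^{(n)}_{t_n}-f$, to leading order in $n$?}
\end{quote}

\subsection{Main results and organization}

In Sec.~\ref{sec:dual} we attach to every $f\in\cF_1$ a function $u^*$ on
$\hat D$ with $|u^*|\le1$ and a probability measure
$\mu^*\propto e^{cu^*(z)}\mu_0$. Sec.~\ref{sec:gibbs} contains estimates on the
conditional Gibbs distribution, and in Sec.~\ref{sec:train} we establish local
equilibrium and its first consequences.

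The limit theorems are proved in Sec.~\ref{sec:limits}. The main one is
Proposition~\ref{th:clt}: for every test function $\chi=\int w(z)\varphi_z\,dz$
with $w\in L^1(\hat D)$,
\begin{equation}\label{eq:main}
 \sqrt\beta\,n\,\<f^{(n)}_{t_n}-f,\chi\>\ \to\
 \mathcal N\Big(-\beta_\infty^{-1/2}\int u^*w\,dz,\ \|\chi\|^2\Big)
 \qquad\text{in law.}
\end{equation}
These test functions are dense in $H$ when the unit is discriminating. The
covariance is that of white noise on $(\Omega,\nu)$. It does not depend on the
unit, the target, the regularization or the initial condition.

Proposition~\ref{th:lln} is the accompanying LLN: the empirical distribution of
the particles converges to $\mu^*$. For the \emph{regular} targets defined in
Sec.~\ref{sec:dual}, $\mu^*$ is the distribution of least relative entropy
predicted in \cite{RV}. For these targets we show in Proposition~\ref{th:loss}
that, at fixed $\beta$ and with high probability,
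\begin{equation}\label{eq:norm}
 \|f^{(n)}_{t_n}-f\|\le L^C\,n^{-1+d/(2d+4s)} .
\end{equation}
For ReLU units the same exponent is a lower bound for \emph{every} target. Thus
the $n^{-1}$ scaling is universal for observables, but not for the norm. In
Proposition~\ref{th:ou} we obtain the predicted Ornstein--Uhlenbeck dynamics of
the error, for smooth units and regular targets.

In Sec.~\ref{sec:example} we give an example in which $\mu^*$ does not represent
$f$ at all, although \eqref{eq:main} holds. Sec.~\ref{sec:conclu} contains
concluding remarks, and in the Appendix we treat ReLU networks with
unconstrained weights and ordinary weight decay.

Our setting differs from that of \cite{RV} in two respects. The tails of $\rho$
are exponential, whereas lighter tails are assumed there. Also, we prove that a
polynomial time suffices, not that $t_n\gg n$ does.

The letter $C$ denotes constants that may change from line to line and do not
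depend on $n$, $p$, $t$ or the temperature. We always assume that $n$ is large.

\section{Functional formulation of the limit}\label{sec:dual}

Let $\Lambda(u)=\int e^{cu}\rho(c)\,dc$. On $(-1,1)$ this function is finite,
even, log-convex and at least $1$, and it diverges at $\pm1$. For $\xi\in H$ put
$u^\xi(z)=\<\xi,\varphi_z\>$, and call $\xi$ \emph{admissible} if
$\|u^\xi\|_\infty<1$. For such $\xi$ define
\[
 \mu^\xi=\frac{e^{cu^\xi(z)}\mu_0}{\int\Lambda(u^\xi)\,dz},\qquad
 \cD(\xi)=\<\xi,f\>-\log\int\Lambda(u^\xi)\,dz .
\]
The functional $\cD$ is concave, and its supremum $\cD^*$ lies in
$[0,\|f\|_{\cF_1}]$. It need not be attained, so we proceed as for Csisz\'ar's
generalized projection \cite{Cs}. Because
\[
 \cD\big(\tfrac12(\xi+\xi')\big)-\tfrac12\cD(\xi)-\tfrac12\cD(\xi')
 =-\log\int\sqrt{d\mu^\xi\,d\mu^{\xi'}},
\]
the measures $\mu^{\xi_k}$ along any maximizing sequence are Cauchy in Hellinger
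distance, and their limit $\mu^*$ does not depend on the sequence. The
normalizing constants $\int\Lambda(u^{\xi_k})\,dz$ stay in a compact subset of
$[1,\infty)$. Any subsequence therefore has a further subsequence along which
these constants converge and the densities converge almost everywhere. Then
$u^{\xi_k}$ converges almost everywhere to a function $u^*$ with
$\mu^*\propto e^{cu^*}\mu_0$, and this relation determines $u^*$. We have shown:

\begin{lemma}\label{lem:dual}
There are a function $u^*$ with $|u^*|\le1$ and a probability measure
$\mu^*\propto e^{cu^*(z)}\mu_0$ such that $\cD(\xi_k)\to\cD^*$ implies
$u^{\xi_k}\to u^*$ in $L^2(\hat D)$ and $\mu^{\xi_k}\to\mu^*$ in total variation.
\end{lemma}

We call $f$ \emph{regular} if $\cD^*$ is attained at an admissible $\xi^*$. By
concavity, the regular targets are exactly the functions
$\int c\varphi_z\,d\mu^{\xi}$ with $\xi$ admissible, and one can then take
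$\xi^*=\xi$. In this case every $\mu$ that represents $f$ satisfies
$\mathrm{KL}(\mu|\mu_0)=\mathrm{KL}(\mu|\mu^*)+\cD^*$, so $\mu^*$ is the
representation of least relative entropy.

\section{The Gibbs distribution of the outer weights}\label{sec:gibbs}

In this section and the next, $\epsilon=1/(\beta n)$ denotes the current
temperature, so that $1/(2n)\le\beta\le n^{2s/d}L^{-\alpha}$. The Gibbs
distribution is
\[
 \pi=Z_n^{-1}e^{-n\cL/\epsilon}\mu_0^{\otimes n}
 =Z_n^{-1}e^{-\cH}\,d\cb\,d\zb,\qquad
 \cH=\frac n\epsilon\cL+\sum_iU(c_i),\qquad Z_n\le1 .
\]
It is log-concave in $\cb$. We use the following facts about a log-concave
random vector $X$ in a Euclidean space and a seminorm $|\cdot|_*$. The constants
are universal.
\begin{itemize}
\item (Pr\'ekopa) Marginals of log-concave functions are log-concave.
\item (Borell) If $\PP(|X|_*\le a)\ge2/3$, then $\PP(|X|_*>ta)\le2e^{-t/C}$ for
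all $t>0$. In particular $\EE|X|_*^2\le C(\EE|X|_*)^2$.
\item (Lata{\l}a) $\PP(|X|_*\le t\,\EE|X|_*)\le Ct$ if $\EE|X|_*>0$.
\item (Kannan--Lov\'asz--Simonovits, Bobkov) For weakly differentiable $h$,
\begin{equation}\label{eq:kls}
 \EE|h(X)-\EE h(X)|\le C\,\EE|X|\;\EE|\nabla h(X)| .
\end{equation}
\end{itemize}
See \cite{BGVV} for the first three and \cite{KLS,Bo} for the last.

\subsection{Response to a change of target}

For $\zb=(z_1,\dots,z_k)$ with $k\le n$, and $F\in H$, let
\[
 \lambda=\beta\Big(F-\sum_{i=1}^kc_i\varphi_{z_i}\Big),\qquad
 Z(\zb;F)=\int e^{-\|\lambda\|^2/(2\beta)}\prod_{i=1}^k\rho(c_i)\,dc_i .
\]
Let $\pi_{\zb}$ be the normalized integrand and $\EE_{\zb}$ its expectation. We
put
\[
 \lambda_{\zb}=\EE_{\zb}\lambda,\qquad u_{\zb}(y)=\<\lambda_{\zb},\varphi_y\>,
 \qquad\bar c_i=\EE_{\zb}c_i,\qquad m_i=\EE_{\zb}|c_i| .
\]
Unless stated otherwise $F=nf$. For $k=n$ we then have
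$\lambda=(f-f^{(n)})/\epsilon$, and $\pi_{\zb}$ is $\pi$ conditioned on the
features. The \emph{leverage} of $h\in H$ is the quadratic form
\[
 \ell_{\zb}(h)=\min_{v\in\RR^k}\Big(|v|^2
 +\beta\big\|h-\textstyle\sum_iv_i\varphi_{z_i}\big\|^2\Big)
 =\<h,(\beta^{-1}+\Sigma_{\zb})^{-1}h\>,\qquad
 \Sigma_{\zb}=\sum_i\varphi_{z_i}\otimes\varphi_{z_i}.
\]

\begin{lemma}\label{lem:response}
For all $F,h\in H$,
\begin{equation}\label{eq:response}
 -\tfrac12\ell_{\zb}(h)\le\log\frac{Z(\zb;F-h)}{Z(\zb;F)}-\<\lambda_{\zb},h\>\le0 .
\end{equation}
For $F=nf$,
\begin{equation}\label{eq:virial}
 \sum_im_i+\beta^{-1}\EE_{\zb}\|\lambda\|^2
 \le Cn\big(1+\min(\beta n,\|u_{\zb}\|_\infty)\big).
\end{equation}
\end{lemma}

\begin{proof}
The upper bound in \eqref{eq:response} holds because $\log Z(\zb;\cdot)$ is
concave with gradient $-\lambda_{\zb}$. For the lower bound, write
$h=\sum_iv_i\varphi_{z_i}+e$ and translate $\cb$ by $v$:
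\[
 \frac{Z(\zb;F-h)}{Z(\zb;F)}=\EE_{\zb}\exp\Big(\<\lambda,e\>-\tfrac\beta2\|e\|^2
 -\sum_i\big(U(c_i-v_i)-U(c_i)\big)\Big).
\]
We have $U(c-v)-U(c)\le-vU'(c)+v^2/2$, and integration by parts gives
$\EE_{\zb}U'(c_i)=\<\lambda_{\zb},\varphi_{z_i}\>$. Jensen's inequality and
minimization over $v$ give the claim.

Integration by parts against the vector field $\cb$ gives
\[
 \sum_i\EE_{\zb}[c_iU'(c_i)]+\beta^{-1}\EE_{\zb}\|\lambda\|^2=k+n\<\lambda_{\zb},f\>.
\]
Here $cU'(c)\ge U(c)-U(0)\ge|c|/2-C$. The last term is at most
$n\|u_{\zb}\|_\infty\|f\|_{\cF_1}$, and also at most
$\EE_{\zb}\|\lambda\|^2/(2\beta)+\beta n^2\|f\|^2/2$. This proves
\eqref{eq:virial}.
\end{proof}

Since \eqref{eq:response} holds for every $F$, the Hessian of
$-\log Z(\zb;\cdot)$ lies between $0$ and $\ell_{\zb}$.

\subsection{Removing and inserting one particle}

Now let $\zb\in\hat D^n$. We write $\zb_{-i}$ for $\zb$ with $z_i$ deleted, and
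$\zb^{i,y}$ for $\zb$ with $z_i$ replaced by $y$. Under $\pi_{\zb}$ the weight
$c_i$ has density $p_i=\rho\,e^{\psi_i}$, where
\[
 \psi_i(c)=\log\frac{Z(\zb_{-i};F-c\varphi_{z_i})}{Z(\zb;F)},\qquad
 \psi_i'(c)=\EE_{\zb}\big[\<\lambda,\varphi_{z_i}\>\,\big|\,c_i=c\big].
\]
We define
\[
 r_i(\zb)=\frac{Z(\zb_{-i})}{Z(\zb)}=\frac{p_i(0)}{\rho(0)},\qquad
 \Delta_i=\EE_{\zb}\big[\psi_i(c_i)-c_i\psi_i'(c_i)\big]-\psi_i(0).
\]
The number $r_i$ will play the role of the rate at which particle $i$ is
relocated.

\begin{lemma}\label{lem:one}
If $\ell>0$ and $\ell_{\zb_{-i}}(\varphi_y)\le\ell$, then with
$u=u_{\zb_{-i}}(y)$,
\begin{equation}\label{eq:insert}
 \frac1{r_i(\zb^{i,y})}\ge\int\cosh(cu)\,e^{-\ell c^2/2}\rho(c)\,dc
 \ge\frac1{C\sqrt{1+\ell}}\exp\Big(\frac{(|u|-1)_+^2}{2\ell}\Big).
\end{equation}
In particular $r_i\le C\sqrt{1+\beta}$ everywhere. If the hypothesis holds for
all $y$, then
\begin{gather}
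 \Delta_i\le C\ell m_i^2,\qquad \Delta_i\le C+\log\frac{\sqrt{1+\ell}}{r_i},
 \qquad\|u_{\zb}-u_{\zb_{-i}}\|_\infty^2\le2\ell\Delta_i,\label{eq:delta}\\
 m_i-b\log(2+m_i)-C\le\EE_{\zb}[c_i\psi_i'(c_i)]\le\bar c_i\,u_{\zb}(z_i).
 \label{eq:cheb}
\end{gather}
\end{lemma}

\begin{proof}
We have $Z(\zb^{i,y})=\int Z(\zb_{-i};F-c\varphi_y)\rho(c)\,dc$, so the first
inequality in \eqref{eq:insert} follows from \eqref{eq:response}. The second
follows from $\rho(c)\ge e^{-b-|c|}$ and a Gaussian integral over $c>0$. One can
always take $\ell=C\beta$.

Under the second hypothesis $-\ell\le\psi_i''\le0$. Hence
$\Delta_i\le\ell\,\EE_{\zb}c_i^2/2\le C\ell m_i^2$. Integration by parts gives
$\EE_{\zb}[c_i\psi_i']=\EE_{\zb}[c_iU']-1$, and so
\[
 \Delta_i=\EE_{\zb}\log p_i+1+\EE_{\zb}[U-c_iU']-\log r_i .
\]
Now $U(c)-cU'(c)\le U(0)$, and $p_i\le\sqrt{1+\ell}$ because
$(\log p_i)''\ge-1-\ell$. This is the second bound in \eqref{eq:delta}.

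For the third, bound the concave function $\log Z(\zb_{-i};\cdot)$ at
$F-a\varphi_y$ by its tangent at $F-c_i\varphi_{z_i}$, and average over
$c_i\sim p_i$. Together with \eqref{eq:response} this gives, for all $a\in\RR$,
\[
 a\,u_{\zb_{-i}}(y)-\tfrac12\ell a^2\le
 \log\frac{Z(\zb_{-i};F-a\varphi_y)}{Z(\zb_{-i};F)}\le\Delta_i+a\,u_{\zb}(y),
\]
and we optimize in $a$.

The left inequality in \eqref{eq:cheb} follows from $cU'(c)\ge U(c)-U(0)$,
Assumption~\ref{as:reg} and Jensen's inequality. The right one holds because
$\psi_i'$ is nonincreasing and $\EE_{\zb}\psi_i'(c_i)=u_{\zb}(z_i)$.
\end{proof}

\subsection{Redundancy of the units}

Let $M$ be the dimension of the space of polynomials of degree less than $s$ in
$d$ variables.

\begin{lemma}\label{lem:interp}
There is $R_0>0$ such that every ball $B\subset\hat D$ of radius $R\le R_0$
contains disjoint balls $B_0,\dots,B_M$ of radius $R/C$ with the following
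property. For any $y_j\in B_j$, $1\le j\le M$, and any $y\in B$, there is
$v\in\RR^M$ with $|v|\le C$ and $\|\varphi_y-\sum_jv_j\varphi_{y_j}\|\le CR^s$.
\end{lemma}

\begin{proof}
Use normal coordinates on $B$, scaled by $1/R$. In the ball of radius $1/2$ fix
$M$ points at which interpolation by polynomials of degree less than $s$ is
uniquely solvable, and one further point as the center of $B_0$. The Lagrange
basis stays uniformly bounded when the $M$ points are moved slightly. Let $v_j$
be its values at $y$, and apply Taylor's formula to $\varphi$.
\end{proof}

The next lemma says that a fixed fraction of the particles can be relocated,
wherever the features are. It relies on the linear growth of $U$.

\begin{lemma}\label{lem:prune}
There are $q=q(d,s,b)$ and $m_0$ with the following property. If $m\ge m_0$,
$\beta m^4\le n^{2s/d}$ and $\sum_im_i\le mn$, then $r_i\ge m^{-q}$ for at least
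$n/4$ indices $i$.
\end{lemma}

\begin{proof}
Otherwise at least $n/4$ indices have both $m_i\le2m$ and $r_i<m^{-q}$. Cover
$\hat D$ by fewer than $n/(4M)$ balls of radius $Cn^{-1/d}$. One ball contains
the features of a set $I$ of $M+1$ such indices. By Lemma~\ref{lem:interp} the
corresponding units lie within $Cn^{-s/d}$ of a space of dimension at most $M$.
So there is a unit vector $v$ supported on $I$ such that
\[
 \kappa:=\beta\big\|\textstyle\sum_jv_j\varphi_{z_j}\big\|^2\le Cm^{-4}.
\]

Disintegrate $\pi_{\zb}$ along the lines parallel to $v$. Put
$X=\sum_{j\in I}|c_j|$ and $m'=2(M+1)m$. With probability at least $1/2$ the
conditional mean of $X$ on the line is at most $2m'$. On such a line the set
$\{X\le4m'\}$ has probability at least $1/2$ and length at most $8m'$. It thus
contains a point $\cb^0$ where the conditional density is at least $1/(16m')$.
Let $p(\tau)$ be this density at $\cb^0+\tau v$. The mean of $|\tau|$ is at most
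$6m'$. By Assumption~\ref{as:reg} and the bound on $\kappa$, there are numbers
$a_0,a_1$ such that
\[
 |\log p(\tau)-\phi(\tau)|\le C\log m\quad\text{for }|\tau|\le m^2,\qquad
 \phi(\tau)=a_0+a_1\tau-\sum_{j\in I}|c_j^0+\tau v_j| .
\]

The function $\phi$ is affine between the points $\tau_j=-c_j^0/v_j$, where
$v_j\ne0$. If $0$ is not one of them, move from $0$ in a direction in which
$\phi$ does not decrease, until some $\tau_j$ is reached or $|\tau|=m^2$. Along
the way $p\ge m^{-C}$. In the second case the event $|\tau|\ge m^2/2$ would have
probability at least $m^{-C}$, whereas Borell's inequality bounds it by
$2e^{-m/C}$. Hence, for $m\ge m_0$, some $p(\tau_j)$ is at least $m^{-C}$.

The average of $p(\tau_j)$ over all lines equals $|v_j|\,p_j(0)$. Therefore
$\sum_{j\in I}r_j\ge m^{-C}$, with an exponent that depends only on $b$ and $M$.
For large $q$ this contradicts the choice of $I$.
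\end{proof}

\section{Training at low temperature}\label{sec:train}

\subsection{Local equilibrium and the balance equation}\label{sec:local}

At a fixed temperature, \eqref{eq:sde} has generator
$\epsilon(\Delta-\nabla\cH\cdot\nabla)$. The function $\cH$ is locally Lipschitz
and $\cb\cdot\nabla_{\cb}\cH$ is bounded below. The equation therefore has a
unique weak solution, which does not explode and is reversible for $\pi$, with
Dirichlet form $\epsilon\int|\nabla h|^2d\pi$. Start it from a measure $P_0$ of
mass at most $1$ such that
\begin{equation}\label{eq:warm}
 P_0\le e^{A-n\cL/\epsilon}\mu_0^{\otimes n},\qquad 2\le A\le n^3 .
\end{equation}
The right hand side is invariant, so the measure $P_t$ at time $t$ obeys the
same bound, and $h_t=dP_t/d\pi\le e^A$.

By a theorem of Stein \cite[Ch.~III, \S2]{St}, a symmetric Markov semigroup
extends to an analytic semigroup of contractions of $L^a$, $1<a\le2$, in the
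sector $|\arg t|<\pi(1-1/a)$. Take $1/a=1-1/A$, so that $\|h_0\|_{L^a}\le e$.
Cauchy's estimate gives $\|\partial_th_t\|_{L^1(\pi)}\le CA/t$. Writing $h=h_t$,
we get
\[
 \epsilon\int\frac{|\nabla h|^2}{1+h}\,d\pi
 =-\int\partial_th\,\log(1+h)\,d\pi\le\frac{CA^2}t,
\]
and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:grad}
 \int|\nabla h|\,d\pi\le\eta_0:=CA(\epsilon t)^{-1/2}.
\end{equation}
Let $\bar h(\zb)=\EE_{\zb}h$. By \eqref{eq:kls} and \eqref{eq:virial},
\begin{equation}\label{eq:fiber}
 \int|h-\bar h|\,d\pi\le n^C\eta_0 .
\end{equation}

Next we use that a particle with a very small outer weight moves freely. Let
$\lambda_{-i}=\beta(F-\sum_{j\ne i}c_j\varphi_{z_j})$ and
\begin{equation}\label{eq:slab}
 \pi_i=Z_n^{-1}e^{-\|\lambda_{-i}\|^2/(2\beta)}\,
 \mathbf 1\big\{|c_i|\le(1+\sqrt\beta+\|\lambda_{-i}\|)^{-1}\big\}\,
 \mu_0^{\otimes n}.
\end{equation}
Expanding $\|\lambda\|^2$ shows that $\pi_i\le C\pi$. Under $\pi_i$ the feature
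$z_i$ is uniform and independent of all other variables. The $L^1$ Poincar\'e
inequality on $\hat D$, \eqref{eq:grad} and \eqref{eq:fiber} thus give
\[
 \iint|\bar h(\zb)-\bar h(\zb^{i,y})|\,d\pi_i\,dy
 \le2\int|h-\bar h|\,d\pi_i+C\int|\nabla_{z_i}h|\,d\pi_i\le n^C\eta_0 .
\]
By Jensen's inequality and \eqref{eq:virial} for $\zb_{-i}$, the $\zb$-marginal
of $\pi_i$ has density at least $n^{-C}Z(\zb_{-i})/Z_n$. Finally, if $Q$ is the
$\zb$-marginal of $P_t$, then $r_iQ$ has density $\bar h(\zb)Z(\zb_{-i})/Z_n$.
We have proved:

\begin{proposition}[Local equilibrium]\label{th:local}
Assume \eqref{eq:warm}, and let $\eta=n^Ct^{-1/2}$. Then $P_t$ is within $\eta$
of $Q(d\zb)\pi_{\zb}(d\cb)$ in total variation. Moreover, for every $i$ and
every bounded measurable $G$,
\begin{equation}\label{eq:balance}
 \Big|\int r_i(\zb)\Big(G(\zb)-\int G(\zb^{i,y})\,dy\Big)Q(d\zb)\Big|
 \le\eta\|G\|_\infty .
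\end{equation}
\end{proposition}

\subsection{Consequences of the balance equation}\label{sec:conseq}

We keep this notation and let $t\ge n^p$. We call a quantity \emph{negligible}
if, for every $K$, it is eventually at most $n^{-K}$ once $p$ is large enough in
terms of $K,d,s,b$. Thus $\eta$ is negligible, and so is $n^C$ times any
negligible quantity.

\begin{lemma}\label{lem:sup}
Fix $a>0$ and let $\ell\in[1/n,n]$. Outside a set of negligible $Q$-measure the
following holds. If some $i$ satisfies $r_i\ge n^{-a}$ and
$\sup_y\ell_{\zb_{-i}}(\varphi_y)\le\ell$, then
$\|u_{\zb}\|_\infty\le1+L\sqrt\ell$.
\end{lemma}

\begin{proof}
Let $E_i$ be the set where $i$ satisfies the hypotheses and the conclusion
fails. On $E_i$, \eqref{eq:delta} gives $\Delta_i\le CL$ and then
$\|u_{\zb_{-i}}\|_\infty\ge1+\frac34L\sqrt\ell$. By \eqref{eq:virial} the
Lipschitz constant of $u_{\zb_{-i}}$ is at most $n^C$. So
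$|u_{\zb_{-i}}|\ge1+\frac12L\sqrt\ell$ on a ball of volume at least $n^{-C}$.
For $y$ in that ball, \eqref{eq:insert} gives $r_i(\zb^{i,y})\le e^{-L^2/9}$.
Taking $G=\mathbf 1\{r_i\le e^{-L^2/9}\}$ in \eqref{eq:balance}, we find
$n^{-a-C}Q(E_i)\le e^{-L^2/9}+\eta$. Now sum over $i$.
\end{proof}

\begin{lemma}\label{lem:moment}
Suppose that $A\le nL^{3/2}$, or that $\beta$ is fixed and $s>2d$. Then
$Q(\sum_im_i>nL^2)$ is negligible.
\end{lemma}

\begin{proof}
In the first case $P_t\le e^A\mu_0^{\otimes n}$, and $\int e^{|c|/2}\rho<\infty$.
Hence the event $\sum_i|c_i|>3nL^{3/2}$ has $P_t$-measure at most $e^{-n}$. By
Borell's inequality it has $\pi_{\zb}$-probability at least $1/3$ whenever
$\sum_im_i>nL^2$. Proposition~\ref{th:local} gives the claim.

In the second case, \eqref{eq:virial} allows us to apply Lemma~\ref{lem:prune}
with $m=Cn$ to every $\zb$. So some $r_i$ is at least $n^{-2q}$.
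Lemma~\ref{lem:sup} with $\ell=C\beta$ gives $\|u_{\zb}\|_\infty\le CL$ outside a
negligible set, and there \eqref{eq:virial} gives $\sum_im_i\le CnL$.
\end{proof}

We now require $\alpha\ge(2q+13)(d+2s)/d$, and define $\sigma$ and $\ell_n$ by
\begin{equation}\label{eq:ell}
 \sigma^d=\frac{L^{2q+3}}n,\qquad
 \ell_n=\frac{L^{2q+4}}{n}\,\epsilon^{-d/(d+2s)} .
\end{equation}
Then $\beta L^8\le n^{2s/d}$, $\beta\sigma^{2s}\le1$ and
$1/n\le\ell_n\le L^{-9}$. In the situation of Lemma~\ref{lem:moment},
Lemma~\ref{lem:prune} with $m=L^2$ shows that outside a negligible set
\begin{equation}\label{eq:free}
 r_i\ge L^{-2q}\quad\text{for at least $n/4$ indices $i$.}
\end{equation}

\begin{lemma}\label{lem:fill}
In the situation of Lemma~\ref{lem:moment}, outside a set of negligible
$Q$-measure every ball of radius $2\sigma$ contains a feature.
\end{lemma}

\begin{proof}
Fix a ball $B$ of radius $\sigma$. Take $B_0,\dots,B_M$ from
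Lemma~\ref{lem:interp}, and put $B_k=B_0$ for $k>M$. Let $E_k$ be the event that
$B$ contains exactly $k$ features and that they can be listed with the $j$th one
in $B_j$. We want to bound $Q(E_0)$.

Let $k<M+L^2$. Apply \eqref{eq:balance} to
$G=\mathbf 1\{\zb\in E_{k+1},\,z_i\in B_{k+1}\}$ and sum over $i$. If
$\zb\in E_k$, $z_i\notin B$ and $y\in B_{k+1}$, then $G(\zb^{i,y})=1$. When
\eqref{eq:free} holds, at least $n/8$ such indices $i$ have $r_i\ge L^{-2q}$.
The ball $B_{k+1}$ has volume at least $\sigma^d/C$. Hence
\[
 \frac{L^3}C\,Q(E_k)\le\int_{E_{k+1}}\sum_{i:\,z_i\in B_{k+1}}r_i\,dQ+\eta',
\]
with $\eta'$ negligible, uniformly in $k$ and $B$.

For $k<M$ the sum has one term, which is at most $n^C$. For $k\ge M$ it has at
most $L^2+1$ terms. For each of them $\zb_{-i}$ has a point in every one of
$B_1,\dots,B_M$, so $\ell_{\zb_{-i}}(\varphi_{z_i})\le C$ by
Lemma~\ref{lem:interp}, and $r_i\le C$ by \eqref{eq:insert}. Thus
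\[
 Q(E_k)\le n^CQ(E_{k+1})+\eta'\quad(k<M),\qquad
 Q(E_k)\le e^{-1}Q(E_{k+1})+\eta'\quad(k\ge M).
\]
It follows that $Q(E_0)\le n^C(e^{-L^2}+\eta')$. A union bound over a
$\sigma$-net finishes the proof.
\end{proof}

Suppose that the conclusion of Lemma~\ref{lem:fill} holds, and let $\zb'$ be
$\zb$ with at most two points deleted. Apply Lemma~\ref{lem:interp} to the ball
with center $y$ and radius $R=R_0(\epsilon/2)^{1/(d+2s)}$. Since
$R/\sigma\to\infty$, each of the balls $B_j$ contains at least
$k\ge(R/\sigma)^d/C$ points of $\zb'$. Averaging the interpolation formulas of
$k$ disjoint $M$-tuples gives
$\ell_{\zb'}(\varphi_y)\le C/k+C\beta R^{2s}\le\ell_n$. We can now use
\eqref{eq:free} and Lemma~\ref{lem:sup} with $\ell=\ell_n$, and then
\eqref{eq:virial}. We conclude that, outside a negligible set, $\zb$ belongs to
the set $\cG$ defined by
\begin{equation}\label{eq:good}
 \sup_{\zb',\,y}\ell_{\zb'}(\varphi_y)\le\ell_n,\qquad
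 \|u_{\zb}\|_\infty\le1+L^{-1},\qquad
 \sum_im_i+\beta^{-1}\EE_{\zb}\|\lambda\|^2\le Cn .
\end{equation}

\subsection{Cooling}

It remains to verify \eqref{eq:warm} along the protocol. Let $\zb\in\cG$ and
$\cH_0=\min_{\cb}\cH$. By \eqref{eq:good}, $\cH_0\le\EE_{\zb}\cH\le Cn$.
Convexity and a dilation by a factor $2$ about the minimizer give
$\EE_{\zb}e^{(\cH-\cH_0)/2}\le2^n$. Since $U$ is bounded below, there is a
constant $C_0$, the same at all temperatures, such that
\begin{equation}\label{eq:apriori}
 \pi_{\zb}(\cL>C_0\epsilon)\le e^{-n}\qquad\text{for }\zb\in\cG .
\end{equation}

At time $0$ we have $\cL\le C$ except on an event of probability $e^{-n}$, which
we discard. The remaining measure satisfies \eqref{eq:warm} with
$A=Cn/\epsilon(0)$. In case (b) of Assumption~\ref{as:protocol} this is $Cn^2$,
and Sec.~\ref{sec:conseq} applies directly.

In case (a) we start with $A=Cn$. At the end of a stage with temperature
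$\epsilon'$, we discard the event $\cL>C_0\epsilon'$. It is negligible by
Sec.~\ref{sec:conseq} and \eqref{eq:apriori}. On its complement
$e^{-n\cL/\epsilon'}\le e^{C_0n}e^{-2n\cL/\epsilon'}$, so \eqref{eq:warm} holds
at temperature $\epsilon'/2$ with $A$ increased by $C_0n$. There are at most
$CL$ stages, so $A\le nL^{3/2}$ throughout. All discarded events are symmetric
in the particles. Choosing $p$ large, we obtain:

\begin{proposition}[State of the network after training]\label{th:state}
There is an exchangeable measure $Q$ on $\hat D^n$ with the following
properties, at the final temperature. The law of $(\cb,\zb)$ at time $t_n$ is
within $n^{-3}$ of $Q(d\zb)\pi_{\zb}(d\cb)$ in total variation,
\eqref{eq:balance} holds with $\eta=n^{-3}$, and $Q(\cG^c)\le n^{-3}$.
\end{proposition}

\section{Limit theorems for the trained network}\label{sec:limits}

From now on $\epsilon$ and $\beta$ are as in \eqref{eq:temp}, so that
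$\epsilon\le C\ell_n$. In Secs.~\ref{sec:var}--\ref{sec:loss}, $\EE$ denotes
integration against $Q$ over $\cG$. We call particle $i$ \emph{heavy} if
$m_i>L^2$ and \emph{light} otherwise, and we put
$N=\sum_{i\text{ heavy}}m_i$.

\subsection{A variational inequality}\label{sec:var}

We first show that $\lambda_{\zb}$ nearly maximizes $\cD$. Fix an admissible
$\xi$ and $\delta\in(0,\frac12)$; constants may depend on both. Since
$\lambda_{\zb}$ need not be admissible, we truncate and define
\[
 \Lambda_\delta(u)=\Lambda(\min(|u|,1-\delta)),\qquad
 S=\log\int\Lambda_\delta(u_{\zb}(y))\,dy,\qquad
 \cD_\delta=\<\lambda_{\zb},f\>-S .
\]

\begin{lemma}\label{lem:var}
Let $G_i$ be measurable functions of $\theta_i$ and $\zb_{-i}$ with $|G_i|\le1$,
and let $\mu^\xi(e^{G_i})$ denote the integral in $\theta_i$. Then
\begin{equation}\label{eq:var}
 \EE\Big[\frac\epsilon2\|\lambda_{\zb}\|^2+\frac N{Cn}
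 +\frac1n\sum_i\big(\EE_{\zb}G_i-\log\mu^\xi(e^{G_i})\big)\Big]
 \le\EE\big[\cD_\delta-\cD(\xi)\big]+C\ell_nL^4 .
\end{equation}
\end{lemma}

\begin{proof}
Define
\begin{gather*}
 k_i(y)=\int e^{cu^\xi(y)+G_i(c,y;\zb_{-i})}\rho(c)\,dc,\qquad
 K_i=\int k_i\,dy=\mu^\xi(e^{G_i})\int\Lambda(u^\xi)\,dy,\\
 w_i=\min(1/r_i,n),\qquad
 Y_i=\min\Big(\Lambda(1-\delta),\int w_i(\zb^{i,y})\,dy\Big),\qquad
 x_i=\frac{w_iK_i}{k_i(z_i)Y_i}.
\end{gather*}
The quantities $k_i$ and $K_i$ lie in $[1/C,C]$, and $K_i$ and $Y_i$ do not
depend on $z_i$. Since $r_i\le n^C$, we have $|\log x_i|\le CL$ everywhere.

We claim that $\log x_i\ge1-r_ik_i(z_i)Y_i/K_i$. If $w_i=1/r_i$, this is
$\log x\ge1-1/x$. If $w_i=n$, then $\log x_i\ge1$. Two applications of
\eqref{eq:balance} give, up to errors $O(n^{-2})$,
\[
 \int r_i\frac{k_i(z_i)Y_i}{K_i}\,dQ=\int r_iY_i\,dQ
 \le\int r_i\int w_i(\zb^{i,y})\,dy\,dQ=\int r_iw_i\,dQ\le\int dQ .
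\]
Therefore $\EE\log x_i\ge-Cn^{-2}$.

Next we show that on $\cG$
\begin{equation}\label{eq:point}
 \bar c_i\,(u_{\zb}-u^\xi)(z_i)-\EE_{\zb}G_i+\log K_i
 \ge\log x_i+S+\frac{m_i}C\mathbf 1\{i\text{ heavy}\}-C\ell_nL^4 .
\end{equation}
By \eqref{eq:cheb} the left hand side is at least
$(1-\|u^\xi\|_\infty)m_i-b\log(2+m_i)-C$. Since $\log x_i+S\le CL$, this settles
the case of heavy $i$.

Let $i$ be light, so that $\Delta_i\le C\ell_nL^4$. Jensen's inequality under
$p_i=\rho e^{\psi_i}$ and \eqref{eq:cheb} give
\[
 \log k_i(z_i)\ge\bar c_iu^\xi(z_i)+\EE_{\zb}G_i-\EE_{\zb}\psi_i
 \ge\bar c_i\,(u^\xi-u_{\zb})(z_i)+\EE_{\zb}G_i-\Delta_i-\log r_i .
\]
So the left hand side of \eqref{eq:point} is at least
$\log x_i+\log Y_i-\Delta_i$. By the first inequality in \eqref{eq:insert},
$w_i(\zb^{i,y})\ge\Lambda_\delta(u_{\zb_{-i}}(y))-C\ell_n$. By \eqref{eq:delta},
$\|u_{\zb}-u_{\zb_{-i}}\|_\infty\le C\ell_nL^2$. As $\Lambda_\delta$ is Lipschitz
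and at least $1$, we get $\log Y_i\ge S-C\ell_nL^2$. This proves
\eqref{eq:point}.

Finally, average \eqref{eq:point} over $i$, apply $\EE$, and use
\[
 \frac1n\sum_i\bar c_i\,(u_{\zb}-u^\xi)(z_i)
 =\<\lambda_{\zb}-\xi,f-\epsilon\lambda_{\zb}\>
 \le\<\lambda_{\zb}-\xi,f\>-\frac\epsilon2\|\lambda_{\zb}\|^2
 +\frac\epsilon2\|\xi\|^2 .\qedhere
\]
\end{proof}

We need two upper bounds for $\cD_\delta$ on $\cG$. First,
$(1-2\delta)|u_{\zb}|\le\min(|u_{\zb}|,1-\delta)$ by \eqref{eq:good}. Hence
$(1-2\delta)\lambda_{\zb}$ is admissible and
\begin{equation}\label{eq:Dgen}
 \cD_\delta\le\cD\big((1-2\delta)\lambda_{\zb}\big)+4\delta\|f\|_{\cF_1}.
\end{equation}
Second, let $f$ be regular, so that $\|u^*\|_\infty<1$. For $\delta$ small
enough and all $|u|\le2$ we have, everywhere on $\hat D$,
\[
 \log\Lambda_\delta(u)\ge\log\Lambda(u^*)+(\log\Lambda)'(u^*)(u-u^*).
\]
For $|u|\le1-\delta$ this is convexity. For the other values of $u$ it holds
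because $\Lambda(1-\delta)\to\infty$ as $\delta\to0$. Apply Jensen's inequality
under the $z$-marginal of $\mu^*$, and recall that $f=\int c\varphi_z\,d\mu^*$.
We get $S-\log\int\Lambda(u^*)\,dz\ge\<\lambda_{\zb}-\xi^*,f\>$, that is,
\begin{equation}\label{eq:Dreg}
 \cD_\delta\le\cD(\xi^*)\qquad\text{if $f$ is regular.}
\end{equation}

\subsection{Law of Large Numbers (LLN)}

Take $G_i=0$ in \eqref{eq:var}, use \eqref{eq:Dgen}, and let first $n\to\infty$
and then $\cD(\xi)\to\cD^*$. This gives
\[
 \limsup_{n\to\infty}\EE\big[\cD^*-\cD((1-2\delta)\lambda_{\zb})\big]
 \le4\delta\|f\|_{\cF_1}.
\]
The integrand is nonnegative and $\delta$ is arbitrary. By Markov's inequality
and Lemma~\ref{lem:dual},
\begin{equation}\label{eq:ulimit}
 u_{\zb}\to u^*\quad\text{in $L^2(\hat D)$, in probability.}
\end{equation}

Let $\omega_n$ be the total variation distance between the law of
$(\theta_1,\zb_{-1})$ and the product of $\mu^*$ with the law of $\zb_{-1}$. In
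\eqref{eq:var} take $G_1=\tau G$, with $|G|\le1$ and $0<\tau\le1$, and define
$G_i$ by exchanging particles $1$ and $i$. Hoeffding's bound
$\log\mu^\xi(e^{\tau G})\le\tau\mu^\xi(G)+\tau^2/2$ and a supremum over $G$ give
\[
 \omega_n\le\|\mu^\xi-\mu^*\|_{\rm TV}+\frac\tau2
 +\frac1\tau\Big(\EE[\cD_\delta-\cD(\xi)]+C\ell_nL^4\Big).
\]
Use \eqref{eq:Dgen}, and let in turn $n\to\infty$, $\delta\to0$,
$\cD(\xi)\to\cD^*$ and $\tau\to0$. We find $\omega_n\to0$. If $f$ is regular, we
take $\xi=\xi^*$ and use \eqref{eq:Dreg} instead. Together with \eqref{eq:var}
for $G_i=0$, this gives
\begin{equation}\label{eq:rates}
 \omega_n\le C\sqrt{\ell_n}\,L^2,\qquad
 \EE\big[\epsilon\|\lambda_{\zb}\|^2+N/n\big]\le C\ell_nL^4 .
\end{equation}

We pass to pairs of particles, measuring all distances in total variation. The
law of $(z_1,z_2)$ is within $C\omega_n$ of the product of two $z$-marginals of
$\mu^*$. For $i=1,2$, the density $p_i$ is on average within
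$C(\omega_n+n^{-3})$ of $\mu^*(\cdot\,|\,z_i)$. For $\zb\in\cG$, the logarithm of
the joint density of $(c_1,c_2)$ under $\pi_{\zb}$ has mixed derivative bounded
by $\ell_n$, by the Hessian bound after Lemma~\ref{lem:response}. On
$[-L^4,L^4]^2$ this density is therefore a product up to a factor
$1+O(\ell_nL^8)$. If both particles are light, the square carries all but
$4e^{-L^2/C}$ of the mass. The law of $(\theta_1,\theta_2)$ is thus within
\[
 C\big(\omega_n+\ell_nL^8+\EE N/(nL^2)\big)
\]
of $\mu^*\otimes\mu^*$. Since $N\le Cn$ on $\cG$, we arrive at:

\begin{proposition}[LLN]\label{th:lln}
For every $f\in\cF_1$, the law of $(\theta_1,\theta_2)$ at time $t_n$ converges
to $\mu^*\otimes\mu^*$ in total variation. Consequently the empirical
distribution $\mu^{(n)}_{t_n}$ of the particles converges weakly to $\mu^*$, in
probability. If $f$ is regular, the total variation distance is at most
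$C\sqrt{\ell_n}\,L^4$.
\end{proposition}

\subsection{Central Limit Theorem (CLT)}

Completing the square gives
$\EE_{\zb}e^{\<\lambda,h\>}=e^{\beta\|h\|^2/2}Z(\zb;F-h)/Z(\zb;F)$. Hence
\eqref{eq:response} can be written as
\begin{equation}\label{eq:laplace}
 \tfrac12\big(\beta\|h\|^2-\ell_{\zb}(h)\big)
 \le\log\EE_{\zb}e^{\<\lambda-\lambda_{\zb},h\>}\le\tfrac12\beta\|h\|^2 .
\end{equation}
This is the source of universality: the error is white in every direction of
small leverage.

Let $\chi=\int w\varphi_z\,dz$ with $w\in L^1$. Since $\sqrt{\ell_{\zb}}$ is a
continuous norm on $H$, \eqref{eq:good} gives
$\ell_{\zb}(\chi)\le\ell_n\|w\|_{L^1}^2$ on $\cG$. The left hand side of
\eqref{eq:main} is $X_n=-\beta^{-1/2}\<\lambda,\chi\>$. For $\zb\in\cG$ and
$a\in\RR$, \eqref{eq:laplace} yields
\[
 \Big|\log\EE_{\zb}e^{aX_n}+a\beta^{-1/2}\int u_{\zb}w\,dz
 -\frac{a^2}2\|\chi\|^2\Big|\le\frac{a^2\ell_n}{2\beta}\|w\|_{L^1}^2\to0 .
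\]
By \eqref{eq:ulimit} and the bound $|u_{\zb}|\le2$, the integral converges to
$\int u^*w\,dz$ in probability. So the conditional law of $X_n$ given $\zb$
converges in probability to a fixed Gaussian law. With
Proposition~\ref{th:state} and the Cram\'er--Wold device, this proves our main
result:

\begin{proposition}[CLT]\label{th:clt}
Under Assumptions~\ref{as:unit}--\ref{as:protocol}, let
$\chi_j=\int w_j(z)\varphi_z\,dz$ with $w_j\in L^1(\hat D)$, $j=1,\dots,k$. Then
the random variables
\[
 \sqrt\beta\,n\,\<f^{(n)}_{t_n}-f,\chi_j\>,\qquad j=1,\dots,k,
\]
converge jointly in law to a Gaussian vector with means
$-\beta_\infty^{-1/2}\int u^*w_j\,dz$ and covariances $\<\chi_j,\chi_{j'}\>$.
\end{proposition}

\subsection{Scaling of the loss}\label{sec:loss}

White noise has infinite norm in infinite dimension, so the loss depends on the
number of directions in which the CLT applies. Since
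$\lambda-\lambda_{\zb}=-\beta\sum_i(c_i-\bar c_i)\varphi_{z_i}$,
\[
 \beta^{-1}\EE_{\zb}\|\lambda-\lambda_{\zb}\|^2
 =-\sum_i\cov_{\zb}\big(c_i,\psi_i'(c_i)\big).
\]
On $\cG$ the $i$th term is at most $\ell_n\var_{\zb}c_i\le C\ell_nm_i^2$. By
integration by parts it also equals $1-\cov_{\zb}(c_i,U'(c_i))\le1$. The sum is
therefore at most $N+Cn\ell_nL^4$. Recall that $f-f^{(n)}=\epsilon\lambda$ and
$\epsilon^2\beta=\epsilon/n$. For regular $f$, \eqref{eq:rates} now gives
\begin{equation}\label{eq:upper}
 \EE\,\EE_{\zb}\|f^{(n)}-f\|^2\le C\epsilon\,\ell_nL^4 .
\end{equation}

For a lower bound, suppose that for all $k\ge1$ and all subspaces $E\subset H$
of dimension $k$,
\begin{equation}\label{eq:width}
 \sup_z\operatorname{dist}(\varphi_z,E)\ge k^{-s/d}/C .
\end{equation}
Siegel and Xu \cite{SX} proved this for ReLU units, with $s=3/2$ and $d\ge2$.
Let $\zb\in\cG$. Let $E$ be spanned by the eigenvectors of $\Sigma_{\zb}$ with
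eigenvalue above $1/\beta$, and let $k=\dim E$. Then
$\frac\beta2\operatorname{dist}(\varphi_y,E)^2\le\ell_{\zb}(\varphi_y)\le\ell_n$,
so that
\[
 k\ge(\beta/\ell_n)^{d/(2s)}/C\ge L^{-C}\epsilon^{-d/(d+2s)} .
\]
By \eqref{eq:laplace}, $\lambda$ has variance at least $\beta/2$ along each of
these eigenvectors. Hence $\EE_{\zb}\|f^{(n)}-f\|^2\ge\epsilon k/(2n)$. By the
inequalities of Borell and Lata{\l}a, $\|f^{(n)}-f\|^2\ge\epsilon k/(nL)$ with
$\pi_{\zb}$-probability $1-o(1)$. Summarizing:

\begin{proposition}[Scaling of the loss]\label{th:loss}
If $f$ is regular, then with probability tending to $1$,
\[
 \|f^{(n)}_{t_n}-f\|^2\le L^{C}\,n^{-1}\epsilon^{2s/(d+2s)} .
\]
If \eqref{eq:width} holds, then for every $f\in\cF_1$, with probability tending
to $1$,
\[
 \|f^{(n)}_{t_n}-f\|^2\ge L^{-C}\,n^{-1}\epsilon^{2s/(d+2s)} .
\]
\end{proposition}

For fixed $\beta$ the upper bound is \eqref{eq:norm}. With smooth units and a
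regular target, the error is thus $o(n^{-a})$ for any $a<1$, after a polynomial
time that depends on $a$. With ReLU units it is $n^{-1+d/(2d+6)}$ up to
logarithms, which approaches the Monte Carlo rate as $d$ grows.

\subsection{The dynamics of the fluctuations}

In this subsection $f$ is regular, $\beta$ is fixed and $s\ge50d$. Let
$g_t=n(f^{(n)}_{t_n+t}-f)$ and $\Phi(\theta)=c\varphi_z$. Define an operator on
$H$ and an element of $H$ by
\[
 \mathsf M[\mu]h=\int\nabla\Phi\cdot\nabla\<\Phi,h\>\,d\mu,\qquad
 \mathsf b[\mu]=\int\big(\Delta\Phi-U'(c)\,\partial_c\Phi\big)\,d\mu .
\]
Write $\mathsf M_t,\mathsf b_t$ for their values at $\mu^{(n)}_{t_n+t}$, and
$\mathsf M^*,\mathsf b^*$ for their values at $\mu^*$. Integration by parts gives
$\mathsf b^*=-\mathsf M^*\xi^*$. By It\^o's formula,
\begin{equation}\label{eq:ito}
 dg_t=(-\mathsf M_tg_t+\beta^{-1}\mathsf b_t)\,dt+d\zeta_t ,
\end{equation}
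where $\zeta$ is a continuous martingale with covariation
$2\beta^{-1}\mathsf M_t\,dt$.

Here $n\ell_n\le L^Cn^{1/101}$. By \eqref{eq:rates}, \eqref{eq:upper} and
Borell's inequality, $\|g_0\|$ and $\max_i|c_i(t_n)|$ are at most $n^{0.01}$
with probability tending to $1$. The integrands of $\mathsf M$ and $\mathsf b$
have Hilbert--Schmidt and $H$ norms at most $C(1+c^2)$. Truncate them at
$|c|=n^{0.01}$, which changes $\mathsf M^*$ and $\mathsf b^*$ by less than any
power of $n$. By Proposition~\ref{th:lln}, the empirical averages of the
truncated integrands have mean square error at most $Cn^{0.04-0.49}$. Hence
$\|\mathsf M_0-\mathsf M^*\|+\|\mathsf b_0-\mathsf b^*\|\le n^{-0.2}$ with
probability tending to $1$.

Condition on these events and fix $T>0$. Stop the process when $\|g_t\|$ reaches
$n^{0.03}$ or some particle has moved a distance $n^{-0.4}$. Until then,
\[
 \|\mathsf M_t-\mathsf M^*\|+\|\mathsf b_t-\mathsf b^*\|\le2n^{-0.2},\qquad
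 \operatorname{tr}\mathsf M_t\le Cn^{0.02}.
\]
Since $\mathsf M_t\ge0$, \eqref{eq:ito} and Gr\"onwall's inequality bound the
mean of the stopped $\|g_T\|^2$ by $Cn^{0.02}$. Each particle has drift
$O(n^{-0.96})$ and diffusion coefficient $O(n^{-1})$, so the probability that it
moves by $n^{-0.4}$ before time $T$ is smaller than any power of $n$. The
process is therefore stopped before $T$ with probability $o(1)$. As
$\|(\mathsf M_t-\mathsf M^*)g_t\|\le2n^{-0.17}$, Duhamel's formula gives
\[
 g_t+\beta^{-1}\xi^*=e^{-t\mathsf M^*}(g_0+\beta^{-1}\xi^*)
 +\int_0^te^{-(t-t')\mathsf M^*}d\zeta_{t'}+o(1)
\]
in $H$, in probability.

After an integration by parts in $z$, every $\mathsf M^*h$ has the form
$\int w\varphi_z\,dz$ with $w$ continuous. So $e^{-t\mathsf M^*}$ preserves our
class of test functions, and Proposition~\ref{th:clt} applies to the first term.
The covariation of the second term has a deterministic limit. This term is
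therefore asymptotically Gaussian and independent of the state at time $t_n$.
Adding the two covariances, we obtain:

\begin{proposition}[Ornstein--Uhlenbeck limit]\label{th:ou}
Let $f$ be regular, $\beta$ fixed and $s\ge50d$. Tested against functions $\chi$
as in Proposition~\ref{th:clt}, the process $n(f^{(n)}_{t_n+t}-f)$, $t\ge0$,
converges in finite-dimensional distributions to the stationary Gaussian process
with mean $-\beta^{-1}\<\xi^*,\chi\>$ and covariance
$\beta^{-1}\<\chi,e^{-|t-t'|\mathsf M^*}\chi'\>$.
\end{proposition}

This is the process predicted in \cite[Proposition A.5]{RV}, except for the sign
of the mean.

\section{Illustrative example: a finite teacher network}\label{sec:example}

Suppose that the functions $u^\xi$, $\xi\in H$, are dense in $C(\hat D)$. This
is the case for Gaussian units on a sphere with uniform data. Let
$f=\sum_{j=1}^ka_j\varphi_{y_j}\ne0$, with distinct $y_j$. The measure $\gamma$
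that represents $f$ is then unique and atomic. So no distribution of finite
entropy relative to $\mu_0$ represents $f$, and the selection rule of
\cite{RV} has no solution.

Our results still apply. Clearly $\cD^*\le\sum_j|a_j|$. Take a continuous $u$
with $|u|\le1-\delta$ and $u(y_j)=(1-\delta)\operatorname{sign}a_j$, supported
on a set of volume at most $\delta/\Lambda(1-\delta)$. Then
$\int\Lambda(u)\,dz\le1+\delta$. Approximating $u$ by functions $u^\xi$ and
letting $\delta\to0$ gives a maximizing sequence that tends to $0$ in $L^2$.
Hence $u^*=0$ and $\mu^*=\mu_0$.

By Proposition~\ref{th:lln}, a typical particle ends up distributed according to
$\mu_0$, which represents the zero function. For any fixed $K$, the units with
$|c_i|\le K$ contribute $o(1)$ to the network, and the target is carried by
particles with diverging outer weights. Yet by Proposition~\ref{th:clt},
$\sqrt\beta\,n(f^{(n)}_{t_n}-f)$ converges to a centered white noise, the same
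for every teacher.

\section{Concluding remarks}\label{sec:conclu}

The error of a network trained at low temperature has a universal law, and the
network does not have to sample the Gibbs distribution to acquire it. It is
enough that the outer weights equilibrate and that redundant units move. The
outer weights can then absorb a small change of target at almost no cost in
entropy, and only the Gaussian factor $e^{-n\cL/\epsilon}$ remains. The unit and
the target enter through the bias, the relaxation rates, and the number of
directions in which the noise is present.

Several questions remain open. Our exponent $p$ grows with $d$ and $s$, and we do
not know for which targets $t_n\gg n$ is enough. Lemma~\ref{lem:prune} uses the
linear growth of $U$, so lighter tails require another argument. Finally, we
have worked in continuous time with the exact loss and with added noise. The
corresponding claims of \cite{RV} for noiseless and stochastic gradient descent
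are not addressed here.

\appendix

\section{ReLU networks with ordinary weight decay}

Let $d\ge3$, and consider
\begin{gather*}
 f^{(n)}(x)=\frac1n\sum_{i=1}^na_i\max(w_i\cdot(x,1),0),\qquad
 \theta_i=(a_i,w_i)\in\RR\times\RR^{d+1},\\
 d\theta_i=-n\nabla_{\theta_i}\cL\,dt-\epsilon(t)\theta_i\,dt
 +\sqrt{2\epsilon(t)}\,dW_i .
\end{gather*}
We use protocol (a). The initial parameters are independent, with a common
bounded density with respect to the standard Gaussian measure $\Gamma$.

Put $c=a|w|$, $z=w/|w|$ and $v=|w|^2$. The network depends only on $(\cb,\zb)$.
Under $\Gamma$, the feature $z$ is uniform and independent of $(c,v)$, whose
density is proportional to
\[
 v^{d/2-1}\exp\big(-v/2-c^2/(2v)\big).
\]
This function is log-concave. Its $c$-marginal $e^{-U}$ is proportional to
$|c|^{d/2}K_{d/2}(|c|)$, where $K_{d/2}$ is the modified Bessel function. So $U$
is convex, $U(c)=|c|-\frac{d-1}2\log(2+|c|)+O(1)$, and hence $|U'|\le1$. The
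conditional law of $v$ increases stochastically with $|c|$, and it is $\chi^2_d$
at $c=0$. Differentiation under the integral and integration by parts in $v$ give
\begin{equation}\label{eq:v}
 U''(c)\le\EE[v^{-1}|\,c]\le\frac1{d-2}\le1,\qquad
 \EE[v\,|\,c]=d+cU'(c)\le d+|c| .
\end{equation}
Thus the law $\mu_0$ of $(c,z)$ satisfies Assumption~\ref{as:reg}.

Up to Sec.~\ref{sec:loss}, the dynamics was used only through the preservation
of \eqref{eq:warm} and through Proposition~\ref{th:local}. Replace $\mu_0$ by
$\Gamma$ in $\pi$, in \eqref{eq:warm} and in \eqref{eq:slab}, and let
$\cH=n\cL/\epsilon+|\thetab|^2/2$. Then \eqref{eq:warm} is preserved and
\eqref{eq:grad} holds, for the same reasons as before. We may assume
$\eta_0\le1$. To replace \eqref{eq:fiber}, consider for $0<\delta\le1$ the box
\[
 \cC=\big\{|c_i|\le\delta^{-2},\ \delta^2\le v_i\le\delta^{-2}
 \text{ for all }i\big\}.
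\]

By \eqref{eq:virial} and \eqref{eq:v}, $\pi(\cC^c|\,\zb)\le n^C\delta$ for all
$\zb$. The same bound holds for $P_t(\cC^c)$, as we now show. Since
$P_t\le e^A\Gamma^{\otimes n}$ and $P_t$ has mass at most $1$, we have
$\int|\thetab|^4dP_t\le n^C$. Also $|\nabla\cH|\le n^C(1+|\thetab|^3)$. By
\eqref{eq:grad}, the Lebesgue density of $P_t$ therefore has gradient of $L^1$
norm at most $n^C$. Integrating the identity $\nabla\cdot(w/|w|)=d/|w|$ against
this density gives $\int|w_i|^{-1}dP_t\le n^C$. Markov's inequality then yields
$P_t(\cC^c)\le n^C\delta$.

Conditioned on $\zb$ and $\cC$, the measure $\pi$ is log-concave in the
variables $(c_i,v_i)$. On $\cC$ the gradient of $h$ in these variables is at
most $C\delta^{-5}|\nabla h|$. Let $\tilde h(\zb)$ be the conditional mean of
$h$ given $\zb$ and $\cC$, and $\bar h(\zb)$ its conditional mean given $\zb$.
By \eqref{eq:kls} and the two bounds on $\cC^c$,
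\[
 \int|h-\bar h|\,d\pi\le2\int|h-\tilde h|\,d\pi\le n^C(\delta^{-7}\eta_0+\delta),
\]
provided $\pi(\cC^c|\,\zb)\le1/2$ for all $\zb$. Otherwise $n^C\delta\ge1/2$ and
the bound on $h-\bar h$ is trivial. With $\delta=\eta_0^{1/8}$ we obtain
\eqref{eq:fiber} with $\eta_0^{1/8}$ in place of $\eta_0$.

Finally, restrict the measure $\pi_i$ in \eqref{eq:slab} to $1\le v_i\le2$. There
$|\nabla_{z_i}h|\le2|\nabla h|$, and the restriction costs only a constant
factor in the lower bound on the $\zb$-marginal. The rest of
Sec.~\ref{sec:local} is unchanged, so Proposition~\ref{th:local} holds for the
law of $(\cb,\zb)$ with $\eta=n^Ct^{-1/16}$. This is still negligible, and we
conclude:

\begin{proposition}[Ordinary weight decay]
For $d\ge3$, Propositions~\ref{th:lln}, \ref{th:clt} and~\ref{th:loss} hold for
this dynamics, with $s=3/2$ and with the LLN stated for the variables
$(c_i,z_i)$.
\end{proposition}

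\end{document}
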